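# Stability and Finite Termination of Single-Rank Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-rank quasi-Newton method with unit steps is constructed whose matrices satisfy the secant equation and have condition numbers at most $48\kappa^2$, whatever the dimension $n$ and the number of steps. The only hypothesis is that the singular values of the initial matrix, and the ratios of residual change to step length, lie in a positive interval $[\mu,\kappa\mu]$. Under this hypothesis alone the power of $\kappa$ cannot be lowered. The method solves nonsingular linear systems in at most $2n$ steps. By contrast, a deterministic single-rank method with unit steps that always needs at most $n+1$ steps must admit condition numbers of order $\sqrt n$, even for $\kappa=2$, and this order is attained.

**1. Introduction.** A quasi-Newton method for $n$ equations $f(x)=0$ in $n$ real unknowns uses a nonsingular matrix $B_i$ in place of the Jacobian. With $f_i=f(x_i)$ and $H_i=B_i^{-1}$, it sets

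$$x_{i+1}=x_i+s_i,\qquad s_i=-t_iH_if_i,\qquad t_i\ne0, \tag{1.1}$$

and stops if the residual vanishes. We speak of *unit steps* if every $t_i$ is 1. Put $y_i=f_{i+1}-f_i$. The method is of *single rank* if

$$B_{i+1}=B_i+(y_i-B_is_i)v_i^T,\qquad v_i^Ts_i=1, \tag{1.2}$$

so that the secant equation $B_{i+1}s_i=y_i$ holds. Broyden's method [2] has $v_i=s_i/s_i^Ts_i$. A method is *rank-reducing* if

$$v_i^Ts_j=0,\qquad j<i. \tag{1.3}$$

With unit steps, such a method solves a nonsingular linear system $f(x)=Ax-b$ in at most $n+1$ steps, unless some $B_i$ is singular.

Let $\|\cdot\|$ be the Euclidean or spectral norm, and let $k(H)=\|H\|\,\|H^{-1}\|$. Broyden [3] measured the stability of single-rank methods by $k(H_i)$. He bounded it for his own method when $\|A^{-1}B_0-I\|<1$, and showed that two rank-reducing methods admit no such bound. He advised that termination in about $n$ steps be given up if stability required it. Two questions arise. Is any single-rank method stable when $B_0$ is not close to the Jacobian? If so, must the early termination really be given up?

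The later theory, as far as we know, answers neither question. The local results of Broyden, Dennis and Moré [4], and the explicit rates in [9], assume a good initial matrix. Gay [5] proved that single-rank methods with unit steps terminate in $2n$ steps on linear systems, provided that they do not break down; see also [11]. The projected update of Gay and Schnabel [6] is rank-reducing and is stable under Broyden's hypothesis. Without that hypothesis it can break down, as can the related forms of Anderson acceleration [13].

Powell [12] and Moré and Trangenstein [10] avoid singular matrices by damping the correction, and so lose the secant equation. Damping with restarts gives a bound on $H_i$ that is exponential in $n$ [14]. Ip and Todd [7] keep the secant equation and optimise the conditioning of one update at a time. We know of no earlier bound for methods (1.2) that is uniform in $n$ and $i$ and covers all nonsingular linear systems.

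Our hypothesis is that, for some $0<\mu\le\nu$,

$$\text{the singular values of }B_0\text{ and the ratios }\|y_i\|/\|s_i\|\text{ lie in }[\mu,\nu], \tag{1.4}$$

and we put $\kappa=\nu/\mu$. Such constants exist for every bi-Lipschitz map, and in particular for every nonsingular linear system.

The answer to both questions is yes. In Section 2 we give an explicit update for which unit steps and (1.4) imply $k(H_i)\le48\kappa^2$. In Section 3 we show that the resulting method converges near a regular root from any nonsingular $B_0$, if the Jacobian is Lipschitz continuous. In Section 4 we prove that no rank-reducing method has a bound independent of $n$, even if it knows $A$. We also show that termination in $n+1$ unit steps costs a deterministic method a factor of exact order $\sqrt n$. Section 5 treats steps that are not generated by Eq. (1.1).

**2. A Stable Single-Rank Method.** We take unit steps. As in [3], we drop the subscript $i$ and write 1 for $i+1$. Thus $Bs=-f$ and $y-Bs=f_1$, and we suppose that $f_1\ne0$. Since $s,y,f,f_1$ may be scaled together, we take $\|s\|=1$. We write $\hat f=f/\|f\|$.

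In the construction, $\mu$ and $\nu$ may be the best constants in (1.4) for the data seen so far, including the present step. They therefore need not be known in advance. Put

$$m=\mu^2/(12\nu),\qquad M=4\nu. \tag{2.1}$$

We call $B$ *admissible* for $f$ if, for all $x$,

$$\|Bx\|^2+(\hat f^TBx)^2\le M^2\|x\|^2, \tag{2.2a}$$

$$\|Bx\|^2\ge m^2\big(\|x\|^2+(s^Tx)^2\big), \tag{2.2b}$$

where $s$ is a unit vector along $Hf$. These inequalities place the singular values of $B$ in $[m,M]$, with a margin in the directions of the current residual and step. They remain true if $m$ decreases or $M$ increases. The update will spend this margin to meet the secant equation, and will create a new margin for the next step.

LEMMA 1. *If $B$ is admissible for $f$, then for all $x$*

$$M^2\|x\|^2-\|Bx\|^2\ge\tfrac12M^2(s^Tx)^2, \tag{2.3a}$$

$$\|Bx\|^2-m^2\|x\|^2\ge\tfrac12(\hat f^TBx)^2. \tag{2.3b}$$

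*Proof.* Since $Bs$ is parallel to $f$, the quantity $\|Bx\|^2-(\hat f^TBx)^2$ is the minimum of $\|B(x+\omega s)\|^2$ over $\omega$. Hence

$$m^2\big(\|x\|^2-(s^Tx)^2\big)\le\|Bx\|^2-(\hat f^TBx)^2\le M^2\big(\|x\|^2-(s^Tx)^2\big).$$

Adding the right inequality to (2.2a) gives (2.3a). Adding the left inequality to (2.2b) gives (2.3b). ∎

We now define the update. Let

$$a=\frac{f_1}{\|f_1\|},\qquad g=\frac{Hf_1}{\|Hf_1\|},\qquad G=(I-aa^T)B,\qquad \xi=g^Ts,\qquad \eta=a^Ty,$$

and put

$$B_1=G+a(\beta g+h)^T,\qquad h^Tg=0. \tag{2.4}$$

We have $Gg=0$ and $Gs=-(I-aa^T)f=(I-aa^T)y$. Thus (2.4) has the form (1.2) precisely when

$$\beta\xi+h^Ts=\eta. \tag{2.5}$$

We choose $\beta$ and $h$ in one of three ways.

(1) If $2m|\xi|\le|\eta|\le2\nu|\xi|$, take $h=0$ and $\beta=\eta/\xi$, or $\beta=\nu$ when $\xi=\eta=0$.

(2) If $|\eta|>2\nu|\xi|$, take $\beta=\pm2\nu$ and $h=\tau(s-\xi g)$.

(3) If $|\eta|<2m|\xi|$, take $\beta=\pm2m$ and $h=\tau G^T\hat f$.

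In cases (2) and (3) the sign is chosen so that $\beta\xi\eta\ge0$, and $\tau$ is determined by Eq. (2.5). If $B$ and $H$ are stored, the update costs $O(n^2)$ operations and no extra evaluation of $f$.

LEMMA 2. *If $B$ is admissible for $f$ and $\mu\le\|y\|\le\nu$, then this update is well defined and $B_1$ is admissible for $f_1$.*

*Proof.* Since $B_1g=\beta a$, the next step will be parallel to $g$. We must therefore prove (2.2) for $B_1$, with $a$ and $g$ in place of $\hat f$ and $s$.

Write $x=z+\theta g$ with $z^Tg=0$, and put

$$U=M^2\|z\|^2-\|Gz\|^2,\qquad V=\|Gz\|^2-m^2\|z\|^2.$$

The required inequalities become

$$2(\beta\theta+h^Tz)^2\le U+M^2\theta^2,\qquad V+(\beta\theta+h^Tz)^2\ge2m^2\theta^2. \tag{2.6}$$

As $a^TBg\ne0$, there is a vector $\tilde z=z+\omega g$ with $a^TB\tilde z=0$. Then $Gz=B\tilde z$, and we have

$$U=M^2\|z\|^2-\|Bz\|^2+(a^TBz)^2, \tag{2.7a}$$

$$V=\|B\tilde z\|^2-m^2\|\tilde z\|^2+m^2\omega^2. \tag{2.7b}$$

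In particular, $U$ and $V$ are nonnegative.

Suppose that $(h^Tz)^2\le pU$ and $(h^Tz)^2\le qV$, where $p,q\ge0$. Cauchy's inequality gives

$$(\beta\theta+h^Tz)^2\le(\beta^2/M^2+p)(M^2\theta^2+U),$$

$$\beta^2\theta^2\le(1+q)\big((\beta\theta+h^Tz)^2+V\big).$$

Hence (2.6) follows from

$$\beta^2/M^2+p\le\tfrac12,\qquad \beta^2\ge2m^2(1+q). \tag{2.8}$$

In case (1) we take $p=q=0$. Then (2.8) holds because $2m\le|\beta|\le2\nu$.

In case (2) we have $|\xi|<\frac12$, since $|\eta|\le\nu$. Eq. (2.5) gives

$$|\tau|=\frac{|\eta|-2\nu|\xi|}{1-\xi^2}\le\frac{\nu}{1+|\xi|}.$$

Here $h^Tz=\tau s^Tz$. By (2.7a) and (2.3a) we may take $p=2\tau^2/M^2\le\frac18$. By (2.7b) and (2.2b),

$$V\ge m^2\big((s^T\tilde z)^2+\omega^2\big).$$

Since $s^Tz=s^T\tilde z-\omega\xi$, we may take $q=\tau^2(1+\xi^2)/m^2\le\nu^2/m^2$. With $\beta^2=4\nu^2$ and $m\le\nu$, both inequalities (2.8) hold.

In case (3), $\hat f^TGs=-(\|y\|^2-\eta^2)/\|f\|$, which is nonzero because $|\eta|<2m\le\mu/6$. Putting $x=s$ in (2.2a) gives $\|f\|^2\le8\nu^2$. Therefore

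$$|\tau|\le\frac{(2m-|\eta|)\|f\|}{\mu^2-\eta^2}\le\frac{2m\|f\|}{\mu^2}=\frac{\|f\|}{6\nu},\qquad \tau^2\le\tfrac29.$$

Now

$$h^Tz=\tau\big(\hat f^TBz-(\hat f^Ta)\,a^TBz\big)=\tau\hat f^TB\tilde z.$$

The first expression, with (2.7a) and (2.2a), allows $p=2\tau^2$. The second, with (2.7b) and (2.3b), allows $q=2\tau^2$. Finally $\beta^2/M^2+p\le\frac1{576}+\frac49<\frac12$, and $\beta^2=4m^2\ge2m^2(1+\frac49)$. ∎

THEOREM 1. *Let unit steps be taken and let* (1.4) *hold. Suppose that each $B_{i+1}$ is given either by the update above, or by any other update* (1.2) *whose result is admissible for $f_{i+1}$. Then the method never breaks down, and for all $i$*

$$\|B_i\|\le4\nu,\qquad \|H_i\|\le12\nu/\mu^2,\qquad k(H_i)\le48\kappa^2. \tag{2.9}$$

*Proof.* A matrix with singular values in $[\sqrt2\,m,M/\sqrt2\,]$ is admissible for every residual, so $B_0$ is admissible. New data can only decrease $m$ and increase $M$. By Lemma 2 and induction every $B_i$ is admissible, and (2.9) follows from (2.2). ∎

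The second alternative lets the update serve as a safeguard for Broyden's method, to be used only when Broyden's matrix fails the test (2.2). It is never used while the singular values stay in $[\mu/2,2\nu]$. For a linear system this is so if $\|A^{-1}B_0-I\|\le\frac13$, since Broyden's update does not increase this norm [3].

We next show that (1.4) alone cannot give a better power of $\kappa$.

THEOREM 2. *Let $n=2$, $\kappa\ge2$ and $B_0=\nu I$. For any single-rank method with unit steps, the residuals can be chosen successively, subject to* (1.4), *so that some $B_i$ is singular or has $k(B_i)\ge\kappa^2/2$.*

*Proof.* Suppose otherwise, and put $\varepsilon=1/\kappa$. At each step we rescale so that $\|s\|=1$. Let $u$ be a unit vector orthogonal to $f$, and let $\Sigma=\|B^Tu\|$. Since $u^TBs=0$ and $B_1-B=f_1v^T$,

$$|\det B|=\Sigma\|f\|,\qquad \Sigma_1=\|B^Tu_1\|. \tag{2.10}$$

Initially $\Sigma=\nu$. We repeat a cycle of three steps, assuming that $\Sigma\ge\nu$ at its start.

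First take $y=\nu\hat f$. The directions of $f$ and $s$, and the value of $\Sigma$, are unchanged. After rescaling, $\|f\|=\nu$.

Next take $u_1=(1-\varepsilon^2)^{1/2}u\pm\varepsilon\hat f$ and $y=-(u_1^Tf)u_1$. Then $\|y\|=\mu$ and $u_1^Tf_1=0$. Since $\|B^T\hat f\|\ge\nu$, one of the signs gives

$$\Sigma_1^2\ge(1-\varepsilon^2)\Sigma^2+\varepsilon^2\nu^2\ge\nu^2.$$

The vectors $p=B_1^Tu_1$ and $w=B_1^T\hat f_1$ satisfy $\|p\|=\Sigma_1$, $|p^Ts|=\mu$ and $w^Ts=0$. Hence

$$|\det B_1|=\mu\|w\|,\qquad |p^Tw|\ge(1-\varepsilon^2)^{1/2}\Sigma_1\|w\|.$$

From $\Sigma_1^2/(\mu\|w\|)\le k(B_1)<\kappa^2/2$ we obtain $\|w\|>2\varepsilon\Sigma_1$.

Finally define an acute angle $\phi$ by $\sin\phi=2\varepsilon^2\Sigma_1/\|w\|<\varepsilon$, and take $u_2=u_1\cos\phi\pm\hat f_1\sin\phi$. After rescaling, (2.10) gives $|u_2^Tf_1|=2\varepsilon^2\mu<\nu$. There are thus two vectors $y_1$ of norm $\nu$ for which $u_2^Tf_2=0$, and we choose one with $f_2\ne0$. For the appropriate sign,

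$$\Sigma_2^2=\|p\cos\phi\pm w\sin\phi\|^2\ge(1-\varepsilon^2)(1+4\varepsilon^2)\Sigma_1^2.$$

Each cycle multiplies $\Sigma^2$ by at least $(1-\varepsilon^2)^2(1+4\varepsilon^2)$, which exceeds 1 for $\varepsilon\le\frac12$. But $\|B_1s\|=\mu$, so $k(B_1)\ge\Sigma_1/\mu$. This grows without bound, a contradiction. ∎

The residuals in Theorem 2 are required only to satisfy (1.4). We do not assert that they are the values of one bi-Lipschitz map.

**3. Convergence of the Stable Method.** The update of Section 2 may alter $B$ considerably even when $f_1$ is small, so the analysis of [4] does not apply. The bounds (2.9) are nevertheless enough for convergence. Part (a) below follows from Gay's theorem once breakdown is excluded, and part (b) is the analogue of his $2n$-step estimate [5]. We give a proof that needs neither a good $B_0$ nor a bound on $\|v_i\|\,\|s_i\|$.

THEOREM 3. *Let $B_0$ be any nonsingular matrix, and use a method of Theorem* 1.

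(a) *A nonsingular linear system is solved in at most $2n$ steps from any $x_0$.*

(b) *Let $f(x^*)=0$, let $J=f'(x^*)$ be nonsingular, and let $f'$ be Lipschitz continuous near $x^*$. If $x_0$ is close enough to $x^*$, the iterates reach or converge to $x^*$, and*

$$\|x_{i+2n}-x^*\|\le C\|x_i-x^*\|^2.$$

*The neighbourhood and the constant $C$ depend on $n$, $f$ and $B_0$.*

*Proof.* In case (a) put $J=A$. Suppose that $f_0,\dots,f_{2n}$ are nonzero and that (1.4) holds for these steps. Let $d_j=y_j-Js_j$, and let $\delta=\max_{j<2n}\|d_j\|$. Define the following polynomials in $\lambda$:

$$T_j=B_j-(1+\lambda)J,\qquad \chi_j=\det T_j,\qquad \phi_j=\operatorname{adj}(T_j)f_j,\qquad \gamma_j=\operatorname{adj}(T_j)d_j.$$

Since $T_{j+1}=T_j+f_{j+1}v_j^T$, Cramer's rule and the formula for a rank-one change of determinant give

$$\phi_{j+1}=\operatorname{adj}(T_j)f_{j+1},\qquad \chi_{j+1}=\chi_j+v_j^T\phi_{j+1}.$$

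Also $T_js_j=\lambda f_j-(1+\lambda)(f_{j+1}-d_j)$. Multiplying by $\operatorname{adj}(T_j)$, and then using $v_j^Ts_j=1$, we find

$$(1+\lambda)(\phi_{j+1}-\gamma_j)=\lambda\phi_j-\chi_js_j, \tag{3.1a}$$

$$(1+\lambda)(\chi_{j+1}-v_j^T\gamma_j)=\lambda(\chi_j+v_j^T\phi_j). \tag{3.1b}$$

Put $\psi_j=\|f_j\|\chi_j$ and multiply Eq. (3.1b) by $\|f_{j+1}\|$. The resulting recurrence for $\phi_j,\psi_j$ has bounded coefficients, because

$$\|s_j\|/\|f_j\|\le1/m,\qquad \|f_{j+1}\|/\|f_j\|\le1+\nu/m,\qquad \|f_{j+1}\|\,\|v_j\|=\|B_{j+1}-B_j\|\le2M.$$

Its inhomogeneous terms are $O(\delta)$. Divide by $1+\lambda$ as a power series. By induction on $j$, the coefficient of $\lambda^l$ is $O(\delta)$ in $\phi_j$ for $l<\lfloor j/2\rfloor$, and in $\psi_j$ for $l<\lceil j/2\rceil$. The coefficient of $\lambda^{n-1}$ in $\phi_{2n}$ is $\operatorname{adj}(-J)f_{2n}$. Hence

$$\|f_{2n}\|=O(\delta). \tag{3.2}$$

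In case (a), $\delta=0$, and this contradicts $f_{2n}\ne0$.

In case (b), choose a ball about $x^*$ on which $f'$ is Lipschitz continuous and $f$ is bi-Lipschitz. Take bi-Lipschitz constants $\mu,\nu$ that also enclose the singular values of $B_0$. While the iterates remain in the ball, (2.9) holds and each step multiplies the error by at most $1+\nu/m$. If $x_0$ is close enough to $x^*$, the first $2n$ steps therefore stay in the ball, and $\delta=O(\|x_0-x^*\|^2)$. Eq. (3.2) gives the stated estimate for $i=0$, and in a smaller neighbourhood it shows that the error is at least halved. The argument uses only (2.9), so it can be repeated from any later index with the same constants. ∎

**4. Rank-Reducing Methods.** We now take $f(x)=Ax-b$ and $B_0=I$, with the singular values of $A$ in $[\mu,\nu]$ and $\mu\le1\le\nu$. We call a method *realisable* if $t_i$ and $v_i$ are determined by $x_0$, $f_0$ and the products $AH_jf_j$, $j\le i$. This covers every deterministic method that evaluates $f$ only along its own search directions.

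For a rank-reducing run, put

$$S_i=\operatorname{span}(s_0,\dots,s_{i-1}),\qquad Y_i=AS_i,\qquad W_i=\{v_0,\dots,v_{i-1}\}^\perp.$$

Then $W_i$ is complementary to $S_i$, and $B_i$ agrees with $A$ on $S_i$ and with $I$ on $W_i$. So $B_i$ is nonsingular exactly when $W_i$ is also complementary to $Y_i$. Choosing $v_i$ amounts to choosing a hyperplane $W_{i+1}$ of $W_i$ that is complementary to $S_{i+1}$.

Let $Q_i$ and $Q_i'$ be the projectors onto $W_i$ along $S_i$ and $Y_i$, and let $L_i,L_i'$ be their norms. For $i<n$,

$$L_i=\max_{0\ne w\in W_i}\frac{\|w\|}{\operatorname{dist}(w,S_i)},\qquad L_i'=\max_{0\ne w\in W_i}\frac{\|w\|}{\operatorname{dist}(w,Y_i)}. \tag{4.1}$$

The identities $A-B_i=(A-I)Q_i$ and $A^{-1}-H_i=(A^{-1}-I)Q_i'$ give

$$k(H_i)\le\kappa(1+2L_i)(1+2L_i'). \tag{4.2}$$

If $A$ is twice an orthogonal matrix, they also give $L_i\le2+\|B_i\|$ and $L_i'\le1+2\|H_i\|$. For $0<i<n$ we then have $\|B_i\|\ge2$ and $\|H_i\|\ge1$, so that

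$$\max(L_i,L_i')\le2k(H_i),\qquad L_iL_i'\le6k(H_i). \tag{4.3}$$

A. *Lower Bounds.* Let $n\ge2$. We call the system *cyclic* if there is an orthonormal basis $e_0,\dots,e_{n-1}$ with

$$f_0=e_0,\qquad Ae_j=2e_{j+1}\quad(\text{indices modulo }n).$$

Here $k(A)=1$ and $\kappa=2$. Put $K_j=\operatorname{span}(e_0,\dots,e_{j-1})$.

For any single-rank method and $j<n$, induction shows that $f_j$ and the range of $B_j-I$ lie in $K_{j+1}$. The same is therefore true of $H_jf_j=f_j-(B_j-I)H_jf_j$. It follows that $e_0^Tf_j=1$, so the run has not ended. In a rank-reducing run the steps are independent, and hence $S_j=K_j$ and $Y_j=\operatorname{span}(e_1,\dots,e_j)$.

THEOREM 4. (a) *Let the first $n-1$ updates on a cyclic system be rank-reducing and give nonsingular matrices. However the $t_i$ and $v_i$ are chosen, the number $\Gamma=\max_{i<n}k(H_i)$ satisfies*

$$32\,\Gamma^2\ln(2\Gamma)\ge\lfloor\log_2n\rfloor. \tag{4.4}$$

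(b) *If a realisable method satisfies the hypothesis of* (a) *on every cyclic system, then on one of them*

$$\sum_{i=1}^{\lfloor n/2\rfloor}k(H_i)^{-2}\le36,\qquad\text{and so}\qquad \Gamma\ge\tfrac16\lfloor n/2\rfloor^{1/2}. \tag{4.5}$$

*Proof.* The space $W_j\cap K_{j+1}$ is a line. Let $u_j$ be a unit vector in it with $e_0^Tu_j\ge0$. The distance from $u_j$ to $Y_j$ is $e_0^Tu_j$, so

$$e_0^Tu_j\ge1/L_j'. \tag{4.6}$$

For (a) we use a bisection argument familiar from the theory of bases in uniformly convex spaces [8]. Let $d=\lfloor\log_2n\rfloor$ and $L=2\Gamma$. By (4.1) and (4.3), the angle between $S_j$ and $W_j$ has cosine at most $1-1/(2L^2)$. Thus, for $x\in S_j$ and $w\in W_j$,

$$\|x+w\|^2\le4\big(1-1/(4L^2)\big)\max(\|x\|^2,\|w\|^2).$$

A sum of consecutive vectors $u_l$, cut just before $u_j$, has its first part in $S_j$ and its second in $W_j$. Bisecting $d$ times and using (4.6), we obtain

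$$4^d/L^2\le\Big\|\sum_{j<2^d}u_j\Big\|^2\le4^d\exp\big(-d/(4L^2)\big).$$

This is (4.4).

For (b) we choose the basis as the method runs. The product $AH_jf_j$ involves only $e_0,\dots,e_{j+1}$. When it is requested, choose $e_{j+1}$ orthogonal to $e_0,\dots,e_j$ and to $v_0,\dots,v_{j-1}$. This is possible for $j<\lfloor n/2\rfloor$, and afterwards we complete the basis arbitrarily.

For these $j$ we have $e_{j+1}\in W_j$. The plane $W_j\cap K_{j+2}$ is therefore spanned by the orthonormal vectors $u_j,e_{j+1}$, and

$$u_{j+1}=u_j\cos\theta_j+e_{j+1}\sin\theta_j$$

for some $\theta_j$. The distance from $u_{j+1}$ to $S_{j+1}$ is $|\sin\theta_j|$. With $\omega_j=(e_0^Tu_j)^2$, Eqs. (4.1) and (4.6) give

$$(L_{j+1}L_{j+1}')^{-2}\le\omega_{j+1}\sin^2\theta_j\le\omega_j\sin^2\theta_j=\omega_j-\omega_{j+1}.$$

Since $\omega_0=1$, summation and (4.3) yield (4.5). ∎

The next lemma shows that early termination cannot be obtained without rank reduction.

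LEMMA 3. *Let a realisable single-rank method with unit steps solve every nonsingular linear system of order $n$ in at most $n+1$ steps. Then its first $n-1$ updates on any cyclic system are rank-reducing.*

*Proof.* With unit steps, $s_{j+1}$ is a nonzero multiple of $H_jf_{j+1}$, which lies in $f_{j+1}+K_{j+1}$. Also $f_{j+1}=f_j+As_j$. By induction, $s_j\notin K_j$ for $j<n$.

Write $B,H,s$ for $B_{n-1},H_{n-1},s_{n-1}$, and put $D=A-B$, so that $f_n=Ds$. Let $l$ be the multiple of $e_{n-1}$ with $l^Ts=1$. Replace $A$ by $A'=A+zl^T$, where $z$ is small, keeping $x_0$ and $f_0$ fixed. The run is unchanged up to $B$ and $s$, and the next residual becomes $f_n'=Ds+z$.

If $f_n'\ne0$, the next step is parallel to $g=Hf_n'$ and must solve the system. Hence $(A'-B_n)g=0$, and so $(A'-B)g$ is a multiple of $f_n'=Bg$. Substituting $z=Bg-Ds$, we see that $g$ is an eigenvector of $HD(I-sl^T)$.

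This holds for an open set of vectors $g$, so that matrix is a multiple of $I$. It annihilates $s$, and is therefore null. Thus $D$ has rank at most one.

Let $N_j$ be the null space of $A-B_j$. Then $N_0=\{0\}$ and $\dim N_{n-1}\ge n-1$, so each of the first $n-1$ updates raises the dimension by one. Since $N_{j+1}\cap v_j^\perp\subseteq N_j$, these two spaces are equal. Thus $N_j\subset N_{j+1}$, and $v_j$ is orthogonal to $N_j$. As $s_j\in N_{j+1}$, Eq. (1.3) follows. ∎

COROLLARY. *Every method satisfying the hypothesis of Lemma* 3 *has $k(H_i)\ge\frac16\lfloor n/2\rfloor^{1/2}$ for some $i$, on some system with $k(A)=1$ and $\kappa=2$.*

B. *A Method that Attains the Bound.*

THEOREM 5. *There is a realisable rank-reducing method with unit steps that, starting from $B_0=I$, solves every nonsingular linear system in at most $n+1$ steps and has $k(H_i)\le13\kappa\sqrt n$ throughout.*

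*Proof.* Let now $K_j=\operatorname{span}(f_0,Af_0,\dots,A^{j-1}f_0)$. While $\dim K_{i+1}=i+1$, we maintain

$$S_i=K_i,\qquad W_i=\operatorname{span}(u_i)\oplus K_{i+1}^\perp,$$

where $u_i$ is a unit vector of $K_{i+1}$ outside both $S_i$ and $Y_i$. Initially $u_0=f_0/\|f_0\|$. By (4.1), $1/L_i$ and $1/L_i'$ are the distances from $u_i$ to $S_i$ and to $Y_i$.

The matrix $B_i$ maps $K_{i+1}$ onto itself and $S_i$ onto $Y_i$. Moreover $f_i\in f_0+Y_i$ and $f_0\notin Y_i$. Hence $S_{i+1}=K_{i+1}$.

If $y_i\in K_{i+1}$, this space is invariant under $A$, and we take $W_{i+1}=K_{i+1}^\perp$. Both projectors are then orthogonal, and at most one further step solves the system. This happens for some $i\le n-1$.

Otherwise $Q_i'y_i$ is a nonzero multiple of $u_i\cos\theta+w\sin\theta$, where $0<\theta\le\pi/2$ and $w$ is a unit vector of $K_{i+2}$ orthogonal to $K_{i+1}$. We put

$$\phi=\min(\theta,\arccos n^{-1/2}),\qquad u_{i+1}=-u_i\sin\phi+w\cos\phi.$$

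All these quantities can be computed from the data, and $L_{i+1}=1/\cos\phi\le\sqrt n$.

Modulo $Y_i$, the vectors $u_i$ and $w$ are orthogonal, with lengths $\delta=1/L_i'\le1$ and 1. Therefore

$$\frac1{L_{i+1}'}=\frac{\delta\cos(\theta-\phi)}{(\delta^2\cos^2\theta+\sin^2\theta)^{1/2}}\ge\delta\,(1-1/n)^{1/2}.$$

There are at most $n-1$ such updates, so $L_i'\le\exp(\frac12)$ throughout. The theorem follows from (4.2). ∎

**5. Some Effects of Arbitrary Steps.** The update (1.2) may also be applied to pairs $(s_i,y_i)$ that do not arise from Eq. (1.1). Lemma 2 relied on knowing the direction of the next step, and some such restriction is necessary.

THEOREM 6. *Let $n\ge2$ and $B_0=I$. For any single-rank rule, pairs with $\|s_i\|=1$ and $1\le\|y_i\|\le\sqrt2$ can be chosen successively so that the matrices become singular or $k(H_i)$ is unbounded.*

*Proof.* Let $\sigma\le1$ be the least singular value of $B$, with unit vectors $s,w$ such that $Bs=\sigma w$ and $B^Tw=\sigma s$. Take $y=\sigma w+u$, where $u$ is a unit vector orthogonal to $w$.

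Then $B_1^Tw=\sigma s$. Hence $p=H_1w-s/\sigma$ is orthogonal to $s$, and $B_1p=-u/\sigma$. Consequently

$$\|H_1\|^2\ge\|H_1w\|^2\ge\|H\|^2\big(1+\|B_1\|^{-2}\big).$$

The norms $\|B_i\|$ and $\|H_i\|$ are all at least 1, and this inequality shows that they cannot both stay bounded. ∎

For rank-reducing methods on linear systems, the best possible growth can be found. In this setting a rule is realisable if $v_i$ depends only on the pairs $(s_j,y_j)$, $j\le i$.

THEOREM 7. *Let $B_0=I$.*

(a) *There is a realisable rank-reducing rule such that, for every nonsingular $A$ and all linearly independent steps, $L_i=L_i'\le(i+1)^{1/2}$. Hence $k(H_i)\le9\kappa(i+1)$.*

(b) *Let $i+1\ge2$ be a power of two, and let $n\ge2(i+1)$. For any realisable rank-reducing rule that does not break down, there are orthonormal steps and a matrix $A$, twice an orthogonal matrix, for which $L_iL_i'\ge i+1$. Hence $k(H_i)\ge(i+1)/6$.*

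*Proof.* (a) We keep $\operatorname{dist}(w,S_i)=\operatorname{dist}(w,Y_i)$ for all $w\in W_i$. The common value is a Euclidean norm $|w|$ on $W_i$, with inner product $\langle\cdot,\cdot\rangle$.

Let $a$ and $b$ be multiples of $Q_is_i$ and $Q_i'y_i$ with $|a|=|b|=1$. As in a Householder reduction (compare [1]), a sign is at our disposal. We choose it so that $a^Tb\ge0$ in the ordinary inner product. Then $c=\langle a,b\rangle>-1$, and we put

$$W_{i+1}=\{w\in W_i:\langle w,a+b\rangle=0\}.$$

This space contains neither $a$ nor $b$, so it is complementary to $S_{i+1}$ and to $Y_{i+1}$. On it the two new squared distances, $|w|^2-\langle w,a\rangle^2$ and $|w|^2-\langle w,b\rangle^2$, agree.

Let $\Phi_i=\operatorname{tr}(Q_i^TQ_i)$. This is the sum of $\|w\|^2$ over any basis of $W_i$ that is orthonormal for $|\cdot|$. If $a=b$, then $\Phi_{i+1}=\Phi_i-\|a\|^2$.

Otherwise take such a basis containing $(a+b)/(2+2c)^{1/2}$ and $(a-b)/(2-2c)^{1/2}$. Deleting the first vector and multiplying the second by $(2/(1+c))^{1/2}$ gives a corresponding basis for the next stage. Hence

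$$\Phi_{i+1}-\Phi_i=\frac{\|a-b\|^2-\|a+b\|^2}{2(1+c)}=-\frac{2a^Tb}{1+c}\le0.$$

Thus $\Phi_i\le n$. The projector $Q_i$ has $n-i$ nonzero singular values, each at least 1. It follows that $L_i^2\le i+1$, and (4.2) completes the proof of (a).

(b) We construct *blocks* of level $d$, each using $2^d-1$ steps. A block is a subspace $X$ of dimension $2^d$, orthogonal to all earlier blocks and to every $v_j$ formed before it was begun. It has the following properties on completion.

- Its steps are orthonormal and span a hyperplane of $X$, with unit normal $p\in X$.
- Its vectors $y_j/2$ are orthonormal and span a hyperplane of $X$, with unit normal $q\in X$.
- The current space $W$ meets $X$ in a line, spanned by a unit vector $u$, and

$$|p^Tu|\,|q^Tu|\le2^{-d}. \tag{5.1}$$

A block of level 0 is any line orthogonal to the earlier blocks and the earlier $v_j$. The assumption on $n$ leaves room for all such choices.

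For level $d+1$, construct blocks $X_1,X_2$ of level $d$ in succession, and let $X=X_1\oplus X_2$. The plane $\Omega=W\cap X$ has a basis $u_1+x_2,\ u_2$ with $x_2\in X_2$, and this basis spans an area of at least 1. The map $w\mapsto(p_1^Tw,p_2^Tw)$ on $\Omega$ therefore has a nonzero determinant of modulus at most $|p_1^Tu_1|\,|p_2^Tu_2|$.

By transposition, the unit circle of $\operatorname{span}(p_1,p_2)$ projects orthogonally onto an ellipse in $\Omega$ whose squared polar radius has mean at most $|p_1^Tu_1|\,|p_2^Tu_2|$. The same holds with $q$ in place of $p$. By Cauchy's inequality and (5.1), there are unit vectors $p\in\operatorname{span}(p_1,p_2)$ and $q\in\operatorname{span}(q_1,q_2)$ whose projections on $\Omega$ are perpendicular and have lengths with product at most $2^{-d}$. Every unit vector $u\in\Omega$ then satisfies $|p^Tu|\,|q^Tu|\le2^{-d-1}$.

For the next $s$, take a unit vector of $\operatorname{span}(p_1,p_2)$ orthogonal to $p$. For $y/2$, take a unit vector of $\operatorname{span}(q_1,q_2)$ orthogonal to $q$. Whatever update is made, $X$ is now a block of level $d+1$.

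At every stage the data extend to twice an orthogonal matrix. When $2^d=i+1$, Eqs. (5.1), (4.1) and (4.3) give the result. ∎

Theorem 1 bounds the matrices, but does not make unit steps converge globally on nonlinear problems, and it does not cover line searches. We do not know whether the factor $\kappa^2$ is necessary for linear systems. Nor do we know the least bound on $k(H_i)$ that is compatible with termination in a prescribed number of steps between $n+1$ and $2n$.

1. G. BALLARD, J. DEMMEL, L. GRIGORI, M. JACQUELIN, N. KNIGHT & H. D. NGUYEN, "Reconstructing Householder vectors from tall-skinny QR," *J. Parallel Distrib. Comput.*, v. 85, 2015, pp. 3–31.
2. C. G. BROYDEN, "A class of methods for solving nonlinear simultaneous equations," *Math. Comp.*, v. 19, 1965, pp. 577–593.
3. C. G. BROYDEN, "The convergence of single-rank quasi-Newton methods," *Math. Comp.*, v. 24, 1970, pp. 365–382.
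4. C. G. BROYDEN, J. E. DENNIS, JR. & J. J. MORÉ, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, v. 12, 1973, pp. 223–245.
5. D. M. GAY, "Some convergence properties of Broyden's method," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 623–630.
6. D. M. GAY & R. B. SCHNABEL, "Solving systems of nonlinear equations by Broyden's method with projected updates," in *Nonlinear Programming 3*, Academic Press, New York, 1978, pp. 245–281.
7. C. M. IP & M. J. TODD, "Optimal conditioning and convergence in rank one quasi-Newton updates," *SIAM J. Numer. Anal.*, v. 25, 1988, pp. 206–221.
8. R. C. JAMES, "Super-reflexive spaces with bases," *Pacific J. Math.*, v. 41, 1972, pp. 409–419.
9. D. LIN, H. YE & Z. ZHANG, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations," arXiv:2109.01974, 2021.
10. J. J. MORÉ & J. A. TRANGENSTEIN, "On the global convergence of Broyden's method," *Math. Comp.*, v. 30, 1976, pp. 523–540.
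11. D. P. O'LEARY, "Why Broyden's nonsymmetric method terminates on linear equations," *SIAM J. Optim.*, v. 5, 1995, pp. 231–235.
12. M. J. D. POWELL, "A hybrid method for nonlinear equations," in *Numerical Methods for Nonlinear Algebraic Equations* (Edited by P. Rabinowitz), Gordon and Breach, London, 1970, pp. 87–114.
13. H. F. WALKER & P. NI, "Anderson acceleration for fixed-point iterations," *SIAM J. Numer. Anal.*, v. 49, 2011, pp. 1715–1735.
14. J. ZHANG, B. O'DONOGHUE & S. BOYD, "Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations," *SIAM J. Optim.*, v. 30, 2020, pp. 3170–3197.
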